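\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Step}[2]{\par\medskip\noindent{\bf\underline{Step #1.}} #2\par\nopagebreak\smallskip}
\newcommand{\G}{\mathcal{G}}
\newcommand{\mass}{\mathfrak{m}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[When coupled lower and upper solutions enclose a solution]{When do coupled lower and upper solutions enclose a solution? An exact criterion for mixed monotone Hilfer evolution equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The mixed monotone iterative technique produces a pair of quasi solutions. This paper determines exactly when a true mild solution is guaranteed between them, for impulsive Hilfer evolution equations of order $0<\mu<1$ governed by a bounded positive semigroup on a Banach space with a normal cone. A solution exists for all mixed monotone data if and only if the resolvent maps order intervals to relatively compact sets. For every other semigroup, a bound on the measure of non-compactness of the nonlinearity by a modulus $\omega$ guarantees a solution if and only if $\int_0^1(r/\omega(r))^{1/\mu}\,dr/r=\infty$. The counterexamples are autonomous and order bounded, and they have no local solution. In $L^p(0,1)$ with $A=0$ they can be taken decreasing. The corresponding criterion for $\mu=1$ is also obtained, and it is a different one.
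\end{abstract}
\subjclass[2020]{34A08; 34A37; 34G20; 47D06; 47H07; 47H08}
\keywords{Coupled lower and upper solutions; Impulsive system; Hilfer fractional derivative; Measure of non-compactness; Order compact operator; Peano's theorem}
\maketitle

\section{Literature Motivation}

Continuity of the right-hand side does not make a differential equation solvable in infinite dimensions. Dieudonn\'e \cite{Dieudonne} showed this in $c_0$, and Godunov \cite{Godunov} in every infinite dimensional Banach space. Order is one of the standard substitutes for the missing compactness. Du and Lakshmikantham \cite{DuLak} approximated the extremal solutions of
\[
x'=g(t,x),\qquad x(0)=x_0,
\]
by monotone sequences starting from a lower and an upper solution. The method was carried over to impulsive fractional evolution equations by Mu and Li \cite{MuLi}. For quasi-increasing nonlinearities, order can replace compactness altogether: Arendt and Daners \cite{ArendtDaners} obtain extremal mild solutions for every positive semigroup on a space with order continuous norm. Quasimonotone right-hand sides in particular ordered spaces were studied by Volkmann \cite{Volkmann} and Herzog \cite{Herzog}. The latter admits a decreasing term when the whole right-hand side remains quasimonotone increasing.

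For maps that increase in one argument and decrease in another, Guo and Lakshmikantham \cite{GuoLak} introduced coupled fixed points. Yang \cite{Yang} and Chen and Li \cite{ChenLi} applied this idea to impulsive evolution equations. The iteration now converges to two functions that solve a coupled system, and neither of them need solve the given equation. Raghavan and Sukavanam \cite{RS} studied the Hilfer system
\begin{align}\label{eq:system}
\left\{
\begin{array}{l}
D_{0+}^{\mu,\nu}x(t)+Ax(t)=g(t,x(t),x(t)),\quad t\in(0,T],\ t\neq t_k,\\[2pt]
\Delta I^{1-\lambda}x(t_k)=\phi_k(x(t_k),x(t_k)),\quad k=1,\ldots,l,\\[2pt]
I^{1-\lambda}x(0)=x_0.
\end{array}
\right.
\end{align}
Here $0<\mu<1$, $0\le\nu\le1$, $\lambda=\mu+\nu-\mu\nu$ and $0=t_0<t_1<\dots<t_{l+1}=T$. The operator $-A$ generates a positive $C_0$-semigroup $Q(t)$ on an ordered Banach space $E$, and $g$ and $\phi_k$ are continuous. To place a true solution between the quasi solutions, \cite[Theorem 3.2]{RS} assumes three things: the semigroup is equicontinuous, $g$ satisfies a linear estimate for the measure of non-compactness, and the impulses satisfy such estimates with small constants. Conditions on the measure of non-compactness also occur in recent existence theory on moving constraint sets, see Bothe \cite{Bothe}. For weakly singular equations they have been weakened by Szufla \cite{Szufla}, building on the scalar uniqueness theorem of Gripenberg \cite{Gripenberg}.

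All these conditions are sufficient ones. They leave open whether mixed monotonicity alone gives a solution, say in $L^p$, and if it does not, what has to be added. Both questions are answered here. Theorem \ref{th:main} states that coupled lower and upper solutions of \eqref{eq:system} always enclose a mild solution \emph{if and only if $(I+A)^{-1}$ maps order intervals to relatively compact sets}. For all other semigroups it identifies exactly which bounds on the measure of non-compactness restore existence. Neither equicontinuity nor any compactness of the impulses is needed.

The main work lies in the necessity. Its closest predecessors are the counterexamples of Godunov \cite{Godunov}, of Shkarin \cite{Shkarin}, who proved that Osgood's condition on the modulus of continuity is sharp for existence in a large class of spaces, and of H\'ajek and Johanis \cite{HJ}. These concern $x'=f(t,x)$, with no order constraint. The field constructed here has to be mixed monotone and to take its values in a single order interval, which may be a very thin set. It must also work in the presence of memory and of an unbounded operator. Two earlier ideas enter the construction: pushing points along a sequence without cluster points, as in Klee's fixed point free maps \cite{Klee}, and using one coordinate as a clock, as in \cite{Shkarin,HJ}. The sufficiency proof uses the standard arguments of M\"onch \cite{Monch} and Gripenberg \cite{Gripenberg}.

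Section 2 collects the definitions and lemmas. Section 3 proves the criterion, a sharper form for decreasing nonlinearities, and the version for $\mu=1$. Section 4 discusses consequences, and Section 5 evaluates the criterion for convolution semigroups on $L^p(\mathbb R^d)$ and for $A=0$.

\section{Essential notions}

Throughout, $E$ is a real Banach space ordered by a closed normal cone $N$. In particular, order intervals $[a,b]$ are bounded. The operator $-A$ generates a positive $C_0$-semigroup with $\|Q(t)\|\le M$ for $t\ge0$, and
\[
R=(I+A)^{-1}.
\]
The Kuratowski measure of non-compactness is denoted by $\alpha$, and $E\times E$ carries the maximum norm. The letter $c$ stands for constants that may change from line to line.

\begin{definition}
A map $q(y,z)$ with values in $E$ or $\mathbb R$ is mixed monotone if it is non-decreasing in $y$ and non-increasing in $z$. A bounded linear operator on $E$ is order compact if it maps $[-u,u]$ to a relatively compact set for every $u\in N$.
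\end{definition}

On Banach lattices, order compact operators are usually called AM-compact. They map every order interval to a relatively compact set, and they form a norm closed left ideal in the algebra of bounded operators.

\begin{definition}
A modulus is a non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ with $0<\omega(r)\le c(1+r)$ for $r>0$. It satisfies the Osgood condition of order $\mu$ if
\begin{equation}\label{eq:O}
\int_0^1\Big(\frac{r}{\omega(r)}\Big)^{1/\mu}\frac{dr}{r}=\infty.\tag{$O_\mu$}
\end{equation}
\end{definition}

For any fixed $a>0$, monotonicity shows that \eqref{eq:O} is equivalent to
\begin{equation}\label{eq:series}
\sum_{j\ge1}\Big(\frac{4^{-j}}{\omega(a4^{-j})}\Big)^{1/\mu}=\infty .
\end{equation}
A divergent positive series remains divergent when its terms are truncated at $1$. Hence \eqref{eq:O} is unchanged when $\omega(r)$ is replaced by $b\,\omega(ar)+b'r$, where $a,b>0$ and $b'\ge0$.

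The fractional integral is $I^\mu h(t)=\Gamma(\mu)^{-1}\int_0^t(t-s)^{\mu-1}h(s)\,ds$, with $I^0h=h$. The Hilfer derivative is $D^{\mu,\nu}_{0+}=I^{\lambda-\mu}\frac{d}{dt}I^{1-\lambda}$. With $\xi_\mu$ the Wright probability density on $(0,\infty)$, put
\[
P(t)=\int_0^\infty\mu\theta\,\xi_\mu(\theta)Q(t^\mu\theta)\,d\theta,\qquad K(t)=t^{\mu-1}P(t),\qquad S=I^{\lambda-\mu}K .
\]
For $\mu=1$ these symbols mean $\lambda=1$ and $P=K=S=Q$. The following facts are standard, see \cite{GuTrujillo}. The three families are positive, $P$ is strongly continuous on $[0,\infty)$, and
\[
\|K(t)\|\le \frac{Mt^{\mu-1}}{\Gamma(\mu)},\qquad \|S(t)\|\le\frac{Mt^{\lambda-1}}{\Gamma(\lambda)} .
\]
The Laplace transforms of $K$ and $S$ are $(s^\mu+A)^{-1}$ and $s^{\mu-\lambda}(s^\mu+A)^{-1}$. Moreover, $t^{1-\lambda}S(t)\to I/\Gamma(\lambda)$ strongly as $t\downarrow0$.

Let $J_k=(t_k,t_{k+1}]$ for $0\le k\le l$, and let
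\[
w(t)=\sum_{0\le t_i<t}(t-t_i)^{\lambda-1}.
\]
The space $PC_{1-\lambda}$ consists of the functions $x:(0,T]\to E$ that are continuous on each $J_k$ and for which $(t-t_k)^{1-\lambda}x(t)$ has a limit as $t\downarrow t_k$. The next definition is that of \cite{RS}, with the growth of the integrand made explicit.

\begin{definition}
A mild solution of \eqref{eq:system} is a function $x\in PC_{1-\lambda}$ such that $\|g(t,x(t),x(t))\|\le cw(t)$ and
\begin{align}\label{eq:mild}
x(t)={}&S(t)x_0+\sum_{0<t_i<t}S(t-t_i)\phi_i(x(t_i),x(t_i))\nonumber\\
&+\int_0^tK(t-s)g(s,x(s),x(s))\,ds,\qquad 0<t\le T .
\end{align}
\end{definition}

\begin{lemma}[Heinz \cite{Heinz}]\label{lem:Heinz}
Let $\{h_n\}$ be a countable family of Bochner integrable $E$-valued functions on an interval, dominated in norm by one integrable function. Then $s\mapsto\alpha(\{h_n(s)\})$ is integrable, and
\[
\alpha\Big(\Big\{\int h_n(s)\,ds\Big\}\Big)\le2\int\alpha(\{h_n(s)\})\,ds .
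\]
\end{lemma}

\begin{lemma}[{Grosberg and Krein, see \cite[Chapter V, \S3]{Schaefer}}]\label{lem:Krein}
There is a constant $c_N$ such that every $\ell\in E^*$ is a difference $\ell^+-\ell^-$ of positive functionals with $\|\ell^+\|+\|\ell^-\|\le c_N\|\ell\|$.
\end{lemma}

\begin{lemma}\label{lem:kernel}
\begin{enumerate}[\rm(i)]
\item Let $0<\mu\le1$. If $h$ is continuous and $x=K*h$, then
\[
Rx=I^\mu\big(Rh-(I-R)x\big).
\]
\item Let $0<\mu<1$. Then $K$ and $S$ are norm continuous on $(0,\infty)$. If $R$ is order compact, so are $(\sigma+A)^{-1}$, $K(t)$ and $S(t)$ for all $\sigma,t>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $AR=I-R$, part (i) follows by taking Laplace transforms.

For (ii), write $P(t)=\int_0^\infty k_t(r)Q(r)\,dr$, where $k_t(r)=t^{-\mu}k_1(t^{-\mu}r)$ and $k_1(r)=\mu r\xi_\mu(r)$. Dilation is continuous in $L^1(0,\infty)$, so $P$ and $K$ are norm continuous. If $R$ is order compact, then so is
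\[
\int_0^\infty e^{-\sigma r}Q(r)\,dr=(\sigma+A)^{-1}=\big(I+(1-\sigma)(\sigma+A)^{-1}\big)R .
\]
The functions $e^{-\sigma r}$, $\sigma>0$, span a dense subspace of $L^1(0,\infty)$. Hence $P(t)$ is a norm limit of order compact operators. Finally, $S=K$ if $\lambda=\mu$, and otherwise
\[
S(t)=\frac{t^{\lambda-1}}{\Gamma(\lambda-\mu)}\int_0^1(1-r)^{\lambda-\mu-1}r^{\mu-1}P(tr)\,dr .
\]
This integral converges in operator norm, which gives both assertions for $S$.
\end{proof}

The next lemma is essentially due to Gripenberg \cite{Gripenberg}. A proof is included because no regularity of $\omega$ is assumed here.

\begin{lemma}\label{lem:Osgood}
Let $0<\mu\le1$, and let the modulus $\omega$ satisfy \eqref{eq:O}. If $m\ge0$ is integrable on $(0,\tau]$ and $m(t)\le\int_0^t(t-s)^{\mu-1}\omega(m(s))\,ds$ for all $t\in(0,\tau]$, then $m=0$.
\end{lemma}

\begin{proof}
Since $\omega(r)\le c(1+r)$, the singular Gronwall inequality \cite{YeGaoDing} shows that $m$ is bounded. The right-hand side $U(t)$ is therefore continuous, with $U(0)=0$. Suppose that $U\not\equiv0$. For large $j$, let $s_j$ be the first time at which $U=4^{-j}$. The kernel is non-increasing and $m\le U$, so
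\[
4^{-j}=U(s_j)\le U(s_{j+1})+\mu^{-1}(s_j-s_{j+1})^\mu\,\omega(4^{-j}).
\]
Thus $(4^{-j}/\omega(4^{-j}))^{1/\mu}\le c(s_j-s_{j+1})$, which contradicts \eqref{eq:series}.
\end{proof}

The last lemma selects biorthogonal systems of the kind that appear in Johnson's universal non-compact operator \cite{Johnson}.

\begin{lemma}\label{lem:select}
Let $D$ be a bounded, convex, symmetric subset of a normed space $X$, and suppose that $D$ is not totally bounded. Then there is a constant $c_D$ with the following property. For every finite dimensional subspace $F\subset X$ and every finite set $\Phi\subset X^*$, there are $d\in D$ and $\chi\in X^*$ such that all members of $\Phi$ vanish at $d$, and
\[
\chi|_F=0,\qquad \chi(d)=1,\qquad \|\chi\|\le c_D .
\]
\end{lemma}

\begin{proof}
There is $\delta>0$ such that no finite dimensional subspace lies within distance $8\delta$ of all points of $D$. Choose $d_n\in D$ at distance more than $8\delta$ from $F+\operatorname{span}\{d_1,\dots,d_{n-1}\}$. Regard $\Phi$ as a linear map into a Euclidean space, and pass to a subsequence for which $\Phi(d_n)$ converges. The vectors $d_n'=(d_{n+1}-d_n)/4\in\frac12D$ satisfy $\dist(d_n',F)>2\delta$ and $\Phi(d_n')\to0$.

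The set $\Phi(D)$ is a neighbourhood of $0$ in its linear span. Hence $\Phi(d_n')=\Phi(d_n'')$ with $d_n''\in\epsilon_nD$ and $\epsilon_n\to0$. For large $n$, the vector $d=d_n'-d_n''$ lies in $D$, is annihilated by $\Phi$, and satisfies $\dist(d,F)\ge\delta$. The Hahn--Banach theorem gives $\chi$, with $c_D=1/\delta$.
\end{proof}

\section{Main Results}

Let $C,L\ge0$, and let $K_C,S_C$ be the families associated with $A+CI$. As in \cite{RS}, put
\[
H(t,y,z)=g(t,y,z)+(C+L)y-Lz
\]
and
\begin{align*}
\G(y,z)(t)={}&S_C(t)x_0+\sum_{0<t_i<t}S_C(t-t_i)\phi_i(y(t_i),z(t_i))\\
&+\int_0^tK_C(t-s)H(s,y(s),z(s))\,ds .
\end{align*}
Laplace transformation shows that the map $h\mapsto h+CK*h$ is inverse to $h\mapsto h-CK_C*h$, and that it sends $K_C$ to $K$ and $S_C$ to $S$. Applying it to both sides shows that $x=\G(x,x)$ is equivalent to \eqref{eq:mild}. Functions with $y=\G(y,z)$ and $z=\G(z,y)$ are called coupled mild $L$-quasi solutions.

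\begin{definition}
Problem \eqref{eq:system}, with continuous $g$ and $\phi_k$, is admissible if constants $C,L\ge0$ and functions $y_0\le z_0$ in $PC_{1-\lambda}$ are given with the following properties.

\smallskip\noindent
$A(0)$. The functions $y_0,z_0$ are coupled lower and upper mild $L$-quasi solutions. That is, $H(t,y_0(t),z_0(t))$ and $H(t,z_0(t),y_0(t))$ have norm at most $cw(t)$, and
\[
y_0\le\G(y_0,z_0),\qquad \G(z_0,y_0)\le z_0 .
\]

\noindent
$A(1)$. For $0<t\le T$, the map $H(t,\cdot,\cdot)$ is mixed monotone on $[y_0(t),z_0(t)]^2$.

\smallskip\noindent
$A(2)$. Each $\phi_k$ is mixed monotone on $[y_0(t_k),z_0(t_k)]^2$.
\end{definition}

These are the order hypotheses of \cite{RS}, with the differential inequalities for $y_0,z_0$ written in integrated form. For a modulus $\omega$, the following additional condition is considered.

\smallskip\noindent
$A(\omega)$. For $0<t\le T$ and $B_1,B_2\subset[y_0(t),z_0(t)]$,
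\begin{equation}\label{eq:Aomega}
\alpha\big(g(t,B_1,B_2)\big)\le\omega\big(\max\{\alpha(B_1),\alpha(B_2)\}\big).
\end{equation}
The hypothesis on $g$ in \cite[Theorem 3.2]{RS} corresponds to a linear $\omega$.

\begin{theorem}\label{th:main}
Fix $E$, $N$, $A$, the parameters $0<\mu<1$ and $0\le\nu\le1$, and the times $t_k$ and $T$.
\begin{enumerate}[\rm(a)]
\item Every admissible problem has a mild solution in $[y_0,z_0]$ if and only if $R$ is order compact.
\item Let $\omega$ be a modulus. Every admissible problem satisfying $A(\omega)$ has a mild solution in $[y_0,z_0]$ if and only if $R$ is order compact or $\omega$ satisfies \eqref{eq:O}.
\end{enumerate}
\end{theorem}

The two directions are proved, in stronger forms, in the next two theorems.

\begin{theorem}\label{th:exist}
Let $0<\mu<1$, and let \eqref{eq:system} be admissible. Assume that $R$ is order compact, or that $A(\omega)$ holds with a modulus satisfying \eqref{eq:O}. Then the iterates
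\[
y_{n+1}=\G(y_n,z_n),\qquad z_{n+1}=\G(z_n,y_n)
\]
converge, uniformly on compact subsets of each $J_k$, to the minimal and maximal coupled mild $L$-quasi solutions $\underline x\le\overline x$ in $[y_0,z_0]$. Moreover, \eqref{eq:system} has a mild solution in $[\underline x,\overline x]$.
\end{theorem}

\begin{proof}
Let $\mathcal X$ be the Fr\'echet space of functions that are continuous on each $J_k$, with uniform convergence on compact subsets of each $J_k$. The set $\Omega=\{x\in\mathcal X:y_0\le x\le z_0\}$ is closed and convex.

\Step{1}{Properties of $\G$.}
For $y,z\in\Omega$, condition $A(1)$ gives
\begin{equation}\label{eq:Hbox}
H(t,y_0(t),z_0(t))\le H(t,y(t),z(t))\le H(t,z_0(t),y_0(t)).
\end{equation}
Likewise, $A(2)$ confines each impulse to a fixed order interval. By normality, $\|y(t)\|$ and $\|H(t,y(t),z(t))\|$ are at most $cw(t)$, uniformly in $y,z\in\Omega$. Thus $\G$ is defined on $\Omega^2$. It is mixed monotone because $K_C$ and $S_C$ are positive, and so $y_0\le\G(y,z)\le z_0$ by $A(0)$.

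The family $\G(\Omega^2)$ is equicontinuous on each interval $[t_k+\delta,t_{k+1}]$. For the terms containing $S_C$ this follows from Lemma \ref{lem:kernel}(ii). In the integral, multiply $K_C$ by a continuous cutoff that vanishes on $[0,\epsilon]$ and equals $1$ on $[2\epsilon,\infty)$, where $4\epsilon<\delta$. This changes the integral by at most $c_\delta\epsilon^\mu$. The modified integrals are equicontinuous, since the modified kernel is uniformly norm continuous and the functions $H(\cdot,y,z)$ are bounded in $L^1$.

Dominated convergence and equicontinuity now show that $\G:\Omega^2\to\Omega$ is continuous. Its values belong to $PC_{1-\lambda}$. Indeed, $t^{1-\lambda}S_C(t)$ has a strong limit at $0$. If $\lambda<1$, the integral is $O(I^\mu w)=o((t-t_k)^{\lambda-1})$ as $t\downarrow t_k$. If $\lambda=1$, it is continuous on $[0,T]$.

\Step{2}{A separable invariant set.}
Put $\Omega_0=\conv\{y_0,z_0\}$ and $\Omega_{i+1}=\overline{\conv}\big(\{y_0,z_0\}\cup\G(\Omega_i^2)\big)$. These sets are separable and increasing. The closure $\Omega_*$ of their union satisfies
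\begin{equation}\label{eq:invariant}
\Omega_*=\overline{\conv}\big(\{y_0,z_0\}\cup\G(\Omega_*^2)\big).
\end{equation}
Let $B$ be a countable dense subset of $\Omega_*$, and let
\[
m(t)=\alpha(\Omega_*(t))=\alpha(B(t))=\alpha(\G(B^2)(t)).
\]
By Lemma \ref{lem:Heinz}, $m$ is integrable and
\begin{align}\label{eq:m}
m(t)\le{}&\sum_{0<t_i<t}\alpha\big(S_C(t-t_i)\phi_i(B(t_i),B(t_i))\big)\nonumber\\
&+2\int_0^t\alpha\big(K_C(t-s)H(s,B(s),B(s))\big)\,ds .
\end{align}

\Step{3}{The function $m$ vanishes.}
If $R$ is order compact, Lemma \ref{lem:kernel}(ii) shows that $K_C(t)$ and $S_C(t)$ are order compact. By \eqref{eq:Hbox} and $A(2)$, every term on the right of \eqref{eq:m} is then zero.

In the other case, suppose that $m=0$ on $(0,t_k]$, which is vacuous for $k=0$. Continuous maps preserve compactness. Hence, for $t\in J_k$, the impulse terms and the integral over $(0,t_k]$ in \eqref{eq:m} vanish, and
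\[
m(t)\le\frac{2M}{\Gamma(\mu)}\int_{t_k}^t(t-s)^{\mu-1}\big[\omega(m(s))+(C+2L)m(s)\big]\,ds .
\]
Lemma \ref{lem:Osgood} gives $m=0$ on $J_k$. By induction, $m=0$ on $(0,T]$.

\Step{4}{Conclusion.}
By \eqref{eq:invariant}, Steps 1 and 3, and the Arzel\`a--Ascoli theorem, $\Omega_*$ is compact. The Schauder--Tychonoff theorem gives $x\in\Omega_*$ with $x=\G(x,x)$, and this is a mild solution.

The sequences $y_n$ and $z_n$ are monotone and lie in $\Omega_*$, so they converge. By continuity, their limits $\underline x,\overline x$ are coupled quasi solutions. If $y,z\in\Omega$ are any coupled quasi solutions, induction shows that both lie in $[y_n,z_n]$ for every $n$, and hence in $[\underline x,\overline x]$. This applies in particular to $y=z=x$.
\end{proof}

\begin{theorem}\label{th:counter}
Let $0<\mu\le1$. Suppose that $R$ is not order compact and that the modulus $\omega$ does not satisfy \eqref{eq:O}. Then there are $u_*\in N$ and a continuous mixed monotone map
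\[
g:E\times E\to[-u_*,u_*],
\]
satisfying \eqref{eq:Aomega} for all bounded $B_1,B_2\subset E$, such that
\begin{equation}\label{eq:nosol}
x(t)=\int_0^tK(t-s)\,g(x(s),x(s))\,ds
\end{equation}
has no continuous solution on any interval $(0,\tau]$.
\end{theorem}

The construction uses coordinates $a_{-1},a_0,a_1,\ldots$ on $E$, of which $a_{-1}$ is a clock. Two operations alternate on time intervals that accumulate at $0$. In the first, the field finds the last large coordinate, say $a_n$, and stores a positive number of relative size about $2^{-n}$ in $a_0$. In the second, it reads $a_0$ and makes a coordinate of higher index large. The stored numbers are bounded, and each is at most half the supremum of the earlier ones. As there is no first operation, they must all be zero, which is a contradiction. The detour through $a_0$ is what controls the memory. Whatever its history, $a_0$ varies by a factor of at most two while it is being read, so the forcing cannot be spread over many coordinates.

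\begin{proof}
\Step{1}{The coordinates.}
Choose $u\in N$ such that $D=R[-u,u]$ is not relatively compact. Apply Lemma \ref{lem:select} successively for $n=-1,0,1,\ldots$ to obtain vectors $Rv_n$, with $v_n\in[-u,u]$, and functionals $\chi_n$. At stage $n$, take $\Phi=\{\chi_i:i<n\}$ and let $F$ contain $Rv_i$ for $i<n$. For $n\ge1$, let $F$ also contain a finite $8^{-n}/c_D$-net of $R\mathcal C$, where $\mathcal C$ is the compact set
\[
\mathcal C=\{P(t)v_i:0\le t\le T,\ i=-1,0\}.
\]
The functionals $\ell_n=\chi_nR$ and $\tilde\ell_n=\chi_n(I-R)$ are uniformly bounded, and
\begin{equation}\label{eq:biorth}
\ell_n(v_n)=1,\qquad \ell_n(v_i)=0\ \ (i\ne n),\qquad |\ell_n|\le8^{-n}\text{ on }\mathcal C\ \ (n\ge1).
\end{equation}
Decompose them by Lemma \ref{lem:Krein}, and set
\[
c_0=\sup_n\big(\|\ell_n^+\|+\|\ell_n^-\|\big),\qquad c_1=\operatorname{diam}[-32u,32u].
\]

\Step{2}{The time intervals.}
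For $j\ge1$, put $\rho_j=4^{-j}$, $\delta_j=4^{-j-6}$ and
\[
h_j=\sum_{i\ge1}2^{-|i-j|}\Big(\frac{4c_1\Gamma(\mu)\rho_i}{\omega(\delta_i/c_0)}\Big)^{1/\mu},\qquad
\varepsilon_j=2\Gamma(\mu)\rho_jh_j^{-\mu}.
\]
Since \eqref{eq:series} fails, $\sum_j h_j<\infty$. Also $h_j/2\le h_{j+1}\le2h_j$, so that $\varepsilon_{j+1}\le\varepsilon_j/2$ and
\begin{equation}\label{eq:tail}
c_1\sum_{i\ge j}\varepsilon_i\le2c_1\varepsilon_j\le\omega(\delta_j/c_0).
\end{equation}
Define
\[
\tau_j=4\sum_{i\ge j}h_i,\qquad U_j=[\tau_{j+1},\tau_{j+1}+h_j],\qquad V_j=[\tau_j-2h_j,\tau_j-h_j].
\]
In increasing time these intervals occur in the order $\ldots,U_j,V_j,U_{j-1},V_{j-1},\ldots$, and each of $U_j$ and $V_j$ is followed by a gap of length $h_j$.

Let $b_j$ and $e_j$ be the tent functions of height $1$ with supports $U_j$ and $V_j$. Then
\begin{equation}\label{eq:tents}
\frac{\varepsilon_j}{\Gamma(\mu)}\int b_j=\frac{\varepsilon_j}{\Gamma(\mu)}\int e_j=\rho_jh_j^{1-\mu},\qquad I^\mu(\varepsilon_je_j)\le\frac{2\rho_j}{\mu}.
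\end{equation}
Write $b_j=b_j^\uparrow b_j^\downarrow$ and $e_j=e_j^\uparrow e_j^\downarrow$, with Lipschitz factors $\mathbb R\to[0,1]$ that are non-decreasing and non-increasing, respectively.

\Step{3}{Definition of $g$.}
Let
\[
\kappa(r)=\min\{1,(r-1)_+\},\quad \eta(r)=1-\kappa(r/4),\quad \Pi(r)=\max\{-1,\min\{1,r\}\}.
\]
Thus $\kappa(r)=0$ for $r\le1$, and $\kappa(r)=1$ for $r\ge2$. For a function $q$ on $E\times E$, write $q^\circ(y,z)=q(z,y)$. If a scalar function $q$ is mixed monotone, then so is every non-decreasing function of $q$ and every non-increasing function of $q^\circ$.

Define
\[
a_n(y,z)=\ell_n^+(y)-\ell_n^-(z),\qquad p_n=\sup_{i\ge n}a_i,\qquad p_\infty=\lim_{n\to\infty}p_n .
\]
These functions are mixed monotone and $c_0$-Lipschitz. The clock is
\[
\vartheta=\big(\Gamma(1+\mu)(a_{-1})_+\big)^{1/\mu}.
\]
For $j,n\ge1$, put
\begin{align*}
W_j&=\sum_{i>j}2^{-i}\Big(1-\kappa\Big(\frac{p_i^\circ}{64\delta_j}\Big)\Big),\qquad
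\gamma_{j,n}=\begin{cases}1,&n\le j+4,\\ \kappa\big(p_{n-4}/(4\delta_j)\big),&n>j+4,\end{cases}\\
\beta_{j,0}&=b_j^\uparrow(\vartheta)\,b_j^\downarrow(\vartheta^\circ)\,W_j,\\
\beta_{j,n}&=e_j^\uparrow(\vartheta)\,e_j^\downarrow(\vartheta^\circ)\,
\kappa\Big(\frac{2^{n-1}a_0}{\rho_j}\Big)\Big(1-\kappa\Big(\frac{2^{n-4}a_0^\circ}{\rho_j}\Big)\Big)\gamma_{j,n},\\
s_j&=\min\Big\{8,\ 8\kappa(p_\infty/\delta_j)+\sum_{n\ge0}\beta_{j,n}\Big\}.
\end{align*}
The last series is allowed to diverge. All these functions are non-negative and mixed monotone. Next, let
\[
\Theta_j=\eta(s_j)\sum_{n\ge0}\beta_{j,n}v_n,\qquad G_j=\Theta_j+3(s_j-s_j^\circ)u,
\]
where $\Theta_j=0$ at points with $s_j=8$. Then $\Theta_j\in[-8u,8u]$ and $G_j\in[-32u,32u]$. Finally, with $q_i(y,z)=\Pi\big(\tilde\ell_i^+(y)-\tilde\ell_i^-(z)\big)$, define
\begin{equation}\label{eq:g}
G_0=v_{-1}+\sum_{i=-1}^{0}\big(q_i\,(v_i+u)-q_i^\circ u\big),\qquad g=G_0+\sum_{j\ge1}\varepsilon_jG_j .
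\end{equation}
The series converges uniformly. Its values lie in $[-u_*,u_*]$ for a suitable multiple $u_*$ of $u$.

\Step{4}{Monotonicity, continuity and the estimate \eqref{eq:Aomega}.}
The map $G_0$ is continuous and has bounded finite dimensional range. It is mixed monotone because $v_i+u\ge0$.

Fix $j\ge1$ and suppress it. Let $y\le y'$ and $z\ge z'$, and mark values at $(y',z')$ by a prime. If $s'<8$, then $\sum_n(\beta_n'-\beta_n)\le s'-s$, and all terms of this sum are non-negative. As $\eta$ is $\frac14$-Lipschitz,
\[
\Theta'-\Theta=\eta(s')\sum_n(\beta_n'-\beta_n)v_n+\big(\eta(s')-\eta(s)\big)\sum_n\beta_nv_n\ge-3(s'-s)u .
\]
If $s'=8$, the same inequality holds, since $\Theta'=0$ and $\Theta\le8\eta(s)u\le2(8-s)u$. Thus $\Theta_j+3s_ju$ is mixed monotone, and so are $G_j$ and $g$.

Let $Z\subset E\times E$ have diameter at most $\delta_j/c_0$. If $p_\infty\ge2\delta_j$ throughout $Z$, then $s_j=8$ and $\Theta_j=0$ on $Z$. Otherwise $p_i<2\delta_j$ at some point of $Z$, for some finite $i$. Then $p_i<3\delta_j$ throughout $Z$, so all but finitely many $\beta_{j,n}$ vanish on $Z$. In both cases the restrictions of $s_j$ and $\Theta_j$ to $Z$ are continuous, and $G_j(Z)$ is a bounded subset of a finite dimensional space. Taking small balls for $Z$ proves that each $G_j$, and hence $g$, is continuous.

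Now let $r=\max\{\alpha(B_1),\alpha(B_2)\}$. If $r<\delta_j/c_0$, then $B_1\times B_2$ is a finite union of such sets $Z$, and $G_j(B_1\times B_2)$ is relatively compact. For $r>0$, let $j$ be the least index with $\delta_j/c_0\le r$. By \eqref{eq:tail},
\[
\alpha\big(g(B_1\times B_2)\big)\le c_1\sum_{i\ge j}\varepsilon_i\le\omega(r).
\]
For $r=0$, the first inequality holds for every $j$, so the left-hand side is zero. This proves \eqref{eq:Aomega}.

\Step{5}{The coordinates of a solution.}
Suppose that $x$ solves \eqref{eq:nosol} on $(0,\tau]$. Since $g$ is bounded, $x$ extends continuously by $x(0)=0$. Decrease $\tau$ so that $\tau\le T$ and $|\tilde\ell_i(x(t))|\le1$ on $[0,\tau]$ for $i=-1,0$. From now on the functions of Step 3 are evaluated at $(x(t),x(t))$ and regarded as functions of $t$. Then $q^\circ=q$ for each of them, $a_n=\ell_n(x)$, and
\[
g(x,x)=\big(1+\tilde\ell_{-1}(x)\big)v_{-1}+\tilde\ell_0(x)v_0+\sum_{n\ge0}f_nv_n,\qquad
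f_n=\sum_{j\ge1}\varepsilon_j\eta(s_j)\beta_{j,n}\ge0 .
\]
By Lemma \ref{lem:kernel}(i), $a_n=I^\mu\big(\ell_n(g(x,x))-\tilde\ell_n(x)\big)$. For $n=-1,0$ the terms $\tilde\ell_n(x)$ cancel, which leaves
\begin{equation}\label{eq:exact}
a_{-1}=I^\mu1,\qquad a_0=I^\mu f_0 .
\end{equation}
In particular $\vartheta(t)=t$. For $n\ge1$, the inequality $\beta_{j,n}>0$ requires $2<2^na_0/\rho_j<32$, which holds for at most four values of $n$. Therefore
\begin{equation}\label{eq:four}
\beta_{j,0}=b_jW_j,\qquad \sum_{n\ge1}\beta_{j,n}\le4e_j .
\end{equation}

Put $\bar a_n=I^\mu f_n$ for $n\ge1$. For $t\le\tau_j\le\tau$, formulas \eqref{eq:tents} and \eqref{eq:four} give
\begin{equation}\label{eq:l1}
\sum_{n\ge1}\bar a_n(t)\le c\rho_j .
\end{equation}
Split $x=x^{(1)}+x^{(2)}$, where $x^{(2)}=K*\sum_{n\ge1}f_nv_n$. The function $x^{(1)}$ is the convolution of $K$ with a combination of $v_{-1}$ and $v_0$ that has bounded coefficients. By \eqref{eq:biorth}, $|\ell_n(x^{(1)})|\le c8^{-n}$ for $n\ge1$. By \eqref{eq:l1}, $\|x^{(2)}\|\le c\rho_j$ on $[0,\tau_j]$. Lemma \ref{lem:kernel}(i) also gives $\ell_n(x^{(2)})=\bar a_n-I^\mu\tilde\ell_n(x^{(2)})$. Together these yield
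\[
|a_n-\bar a_n|\le c\,(8^{-n}+\tau_j^\mu\rho_j)\quad\text{on }[0,\tau_j],
\]
with $c$ independent of $n$ and $j$. Hence there is $j_0$ with $\tau_{j_0}\le\tau$ such that
\begin{equation}\label{eq:error}
|a_n(t)-\bar a_n(t)|\le\delta_j\qquad(n>j\ge j_0,\ \ t\le\tau_j).
\end{equation}

By \eqref{eq:l1} and \eqref{eq:error}, $p_\infty\le\delta_j$ on $[0,\tau_j]$ for $j\ge j_0$. On that interval it follows that $W_j>0$. Since $b_j$ and $e_j$ have disjoint supports, it also follows that $s_j\le4$, and so $\eta(s_j)=1$. Each $\beta_{j,n}$ vanishes outside $(\tau_{j+1},\tau_j)$. Consequently
\begin{equation}\label{eq:fn}
f_n=\sum_{j\ge j_0}\varepsilon_j\beta_{j,n}\quad\text{on }[0,\tau_{j_0}],\qquad n\ge0 .
\end{equation}

\Step{6}{The contradiction.}
For $j\ge j_0$, let
\[
m_j=\frac{\int b_jW_j}{\int b_j},\qquad \overline m_j=\sup_{i\ge j}m_i .
\]
Then $0<m_j\le\overline m_j\le2^{-j}$. It is enough to prove that
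\begin{equation}\label{eq:halve}
m_{j-1}\le\tfrac12\overline m_j\qquad(j>j_0),
\end{equation}
because taking the supremum over $j$ gives $0<\overline m_{j_0}\le\frac12\overline m_{j_0}$. Fix $j>j_0$.

\smallskip
(i) \emph{Reading $a_0$ selects an index.} By \eqref{eq:exact}, \eqref{eq:four} and \eqref{eq:fn},
\[
a_0(t)=\sum_{i\ge j}\frac{\varepsilon_i}{\Gamma(\mu)}\int_{U_i}(t-s)^{\mu-1}b_i(s)W_i(s)\,ds,\qquad t\in V_j .
\]
In all these integrals $t-s\ge h_j$. In the one with $i=j$, also $t-s\le3h_j$. Since $h_i\le2^{i-j}h_j$, formula \eqref{eq:tents} gives
\[
\tfrac13\rho_jm_j\le a_0(t)\le\sum_{i\ge j}\rho_i(h_i/h_j)^{1-\mu}m_i\le2\rho_j\overline m_j .
\]
For $t,t'\in V_j$ one has $t'-s\le2(t-s)$, and hence $a_0(t)\le2a_0(t')$. Put $\zeta=\min_{V_j}a_0/\rho_j>0$, and choose the integer $n$ with $4\le2^n\zeta<8$. Then
\begin{equation}\label{eq:n}
2^{-n}\le\tfrac12\overline m_j,\qquad m_j<2^{5-n},\qquad 4\le2^na_0/\rho_j\le16\ \text{ on }V_j .
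\end{equation}
The first inequality implies $n>j$. The last implies $\beta_{j,n}=e_j\gamma_{j,n}$ on $V_j$.

\smallskip
(ii) \emph{The factor $\gamma_{j,n}$ equals $1$ on $V_j$.} Only the case $n>j+4$ needs proof. By \eqref{eq:n}, there is $t\in U_j$ with $W_j(t)<2^{5-n}$. If $p_{n-4}(t)\le64\delta_j$, then $W_j(t)\ge\sum_{i\ge n-4}2^{-i}=2^{5-n}$, which is false. So $a_i(t)>64\delta_j$ for some $i\ge n-4>j$, and \eqref{eq:error} gives $\bar a_i(t)>63\delta_j$.

If $s\le t$ and $f_i(s)\neq0$, then $s$ lies in $V_{j+1}\cup V_{j+2}\cup\cdots$, and so $t-s\ge h_{j+1}\ge h_j/2$. For $t'\in V_j$ one has $t'-t\le3h_j$, whence $t'-s\le7(t-s)$. Since $f_i\ge0$,
\[
\bar a_i(t')\ge\tfrac17\bar a_i(t)>9\delta_j .
\]
By \eqref{eq:error}, $p_{n-4}(t')\ge a_i(t')>8\delta_j$. Thus $\gamma_{j,n}(t')=1$.

\smallskip
(iii) \emph{The coordinate $a_n$ becomes large.} By (i) and (ii), $f_n=\varepsilon_je_j$ on $V_j$. For $t\in U_{j-1}$ and $s\in V_j$, one has $t-s\le2h_j+h_{j-1}\le4h_j$. Hence \eqref{eq:tents} gives
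\[
\bar a_n(t)\ge\rho_j/4=256\,\delta_{j-1}.
\]
By \eqref{eq:error}, $p_i(t)\ge a_n(t)\ge128\,\delta_{j-1}$ for all $i\le n$. The corresponding terms of $W_{j-1}(t)$ vanish, so $W_{j-1}\le2^{-n}$ on $U_{j-1}$. With \eqref{eq:n} this proves \eqref{eq:halve}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Sufficiency is Theorem \ref{th:exist}. For necessity, take $g$ from Theorem \ref{th:counter}, using $\omega(r)=\sqrt r$ in case (a). Set $x_0=0$, $\phi_k=0$, $C=L=0$ and
\[
z_0(t)=\int_0^tK(s)u_*\,ds,\qquad y_0=-z_0 .
\]
These functions solve the linear problems with the constant right-hand sides $\pm u_*$. Since $-u_*\le g\le u_*$, the problem is admissible. It satisfies $A(\omega)$, and a mild solution would solve \eqref{eq:nosol}.
\end{proof}

The next theorem shows that the decreasing argument alone can destroy existence.

\begin{theorem}\label{th:decreasing}
Let $E=L^p(\Lambda)$ with its usual order, where $1\le p<\infty$ and $\Lambda$ has finite measure if $p>1$. Assume that $\int_\Lambda Q(t)x=\int_\Lambda x$ for all $x\in E$ and $t\ge0$. Then the map in Theorem \ref{th:counter} can be chosen in the form $g(y,z)=f(z)$, with $f$ non-increasing.
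\end{theorem}

\begin{proof}
\Step{1}{A local Lipschitz estimate.}
Write $\mass(x)=\int_\Lambda x$. Then $\mass R=\mass$, and $R$ is a contraction for $\|\cdot\|_1$. By dominated convergence, an order bounded subset of $E$ is relatively compact if it is totally bounded for $\|\cdot\|_1$. In Step 1 of the proof of Theorem \ref{th:counter}, Lemma \ref{lem:select} may therefore be applied in $(E,\|\cdot\|_1)$, with $\mass$ added to every set $\Phi$. This gives $\mass(v_n)=0$, and the functionals $\ell_n,\tilde\ell_n$ are uniformly bounded for $\|\cdot\|_1$.

Continue that construction, and put $\varepsilon_0=1$ and $F_j(x)=G_j(x,x)$ for $j\ge0$. Then $|F_j|\le8u$ and $\mass(F_j)=0$. On the diagonal, the functions $a_n,p_n,p_\infty$ have a common Lipschitz constant for $\|\cdot\|_1$. The argument of Step 4 of that proof shows that, on small $\|\cdot\|_1$-balls, $F_j$ is a finite combination of the $v_n$ with Lipschitz coefficients. So for each $x$ there is $r\in(0,1]$ such that
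\[
|F_j(x')-F_j(x'')|\le\frac8r\,\|x'-x''\|_1\,u\qquad\text{if }\|x'-x\|_1<r\text{ and }\|x''-x\|_1<r .
\]
Let $d_j(x)$ be the supremum of these $r$. If $r$ works at $x$, then $r-\|x-x'\|_1$ works at $x'$ whenever it is positive. Hence $d_j$ is positive and $1$-Lipschitz for $\|\cdot\|_1$.

\Step{2}{A non-increasing modification.}
Define
\[
\sigma_j=\Pi(2\mass/d_j),\qquad \widetilde F_j=(1-|\sigma_j|)F_j-16\sigma_ju,\qquad f=\sum_{j\ge0}\varepsilon_j\widetilde F_j .
\]
The maps $\widetilde F_j$ are continuous, with values in $[-16u,16u]$. The set $\widetilde F_j(B)$ is relatively compact whenever $F_j(B)$ is. Thus $f$ is continuous and order bounded, and it satisfies \eqref{eq:Aomega} as before.

Consider a line $x+tv$ with $v\ge0$ and $\|v\|_1=1$, and let $\psi\in E^*$ be positive. Along this line, $\sigma_j$, $\psi(F_j)$ and $\psi(\widetilde F_j)$ are locally Lipschitz functions of $t$. Almost everywhere on $\{|\sigma_j|<1\}$,
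\[
\sigma_j'=\frac{2-\sigma_jd_j'}{d_j}\ge\frac1{d_j},\qquad
\psi(\widetilde F_j)'\le\Big(8\sigma_j'+\frac8{d_j}-16\sigma_j'\Big)\psi(u)\le0 .
\]
On $\{|\sigma_j|=1\}$ the function $\psi(\widetilde F_j)$ takes at most two values, so its derivative vanishes almost everywhere on that set. Hence each $\widetilde F_j$ is non-increasing, and so is $f$.

\Step{3}{Non-existence.}
Suppose that $x=K*f(x)$ on $[0,\tau]$. Applying $\mass$ in Lemma \ref{lem:kernel}(i) gives
\[
\mass(x)=I^\mu h,\qquad h=-16\,\mass(u)\sum_{j\ge0}\varepsilon_j\sigma_j(x).
\]
Thus $h\,\mass(x)<0$ wherever $\mass(x)\ne0$.

On the other hand, $\int_0^\tau h\,I^\mu h\ge0$. Indeed, $t^{\mu-1}$ is a positive mixture of the functions $e^{-rt}$, $r\ge0$, and $Y=e^{-r\cdot}*h$ satisfies
\[
\int_0^\tau hY=\tfrac12Y(\tau)^2+r\int_0^\tau Y^2\ge0 .
\]
Therefore $\mass(x)\equiv0$, and every $\sigma_j(x)$ vanishes. Then $x$ solves \eqref{eq:nosol} with the map \eqref{eq:g}, which is impossible.
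\end{proof}

For first order impulsive equations, the setting of \cite{ChenLi}, the resolvent has to be replaced by the semigroup.

\begin{theorem}\label{th:first}
For $\mu=1$, both parts of Theorem \ref{th:main} hold with ``$R$ is order compact'' replaced by ``$Q(t)$ is order compact for every $t>0$''.
\end{theorem}

\begin{proof}
\Step{1}{Sufficiency.}
Follow the proof of Theorem \ref{th:exist}, with $K_C(t)=S_C(t)=e^{-Ct}Q(t)$. Continuity of $\G$ now follows directly from dominated convergence. Steps 2 and 3 of that proof are unchanged, and they show that every $\Omega_*(s)$ is relatively compact. Only equicontinuity needs a new argument. For $x\in\G(\Omega_*^2)$ and $s<t$ in $J_k$,
\[
\|x(t)-K_C(t-s)x(s)\|\le c(t-s).
\]
For fixed $s$, the functions $t\mapsto K_C(t-s)x(s)$ are equicontinuous, because $x(s)$ ranges over a relatively compact set. Choosing $s$ slightly to the left of a given point of $J_k$ proves equicontinuity of $\G(\Omega_*^2)$ at that point. Step 4 of that proof then applies.

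\Step{2}{Necessity.}
Suppose that $Q(t_*)[-u,u]$ is not relatively compact for some $t_*>0$, and that $\omega$ violates \eqref{eq:O}. Lemma \ref{lem:select} gives $v_n\in[-u,u]$ and uniformly bounded $\chi_n$, $n\ge-1$, such that the functionals $\chi_nQ(t_*)$ are biorthogonal to the $v_n$.

Construct a map $g_1$ by Steps 2 and 3 of the proof of Theorem \ref{th:counter}, with $\chi_n$ in place of $\ell_n$, with $\tilde\ell_n=0$, and with the modulus $\omega(r/M)/M$. Step 4 of that proof does not use biorthogonality, so it applies to $g_1$. Steps 5 and 6 show that
\begin{equation}\label{eq:X}
X'=g_1\big(Q(t_*)X,Q(t_*)X\big),\qquad X(0)=0,
\end{equation}
has no local solution. Here $a_n=\chi_n(Q(t_*)X)$, and biorthogonality gives \eqref{eq:exact} and $a_n=\bar a_n$ directly.

Set
\[
g(t,y,z)=Q(t)\,g_1\big(Q(t_*-t)y,Q(t_*-t)z\big),\qquad 0\le t\le t_*,
\]
and keep $g$ constant in $t$ afterwards. This map is continuous and mixed monotone, and it satisfies \eqref{eq:Aomega}. It lies between $\pm Q(\min\{t,t_*\})u_*$. The convolutions of these two functions with $Q$ are coupled lower and upper solutions for $x_0=0$ and $\phi_k=0$.

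A mild solution near $0$ would have the form $x(t)=Q(t)X(t)$, where
\[
X(t)=\int_0^tg_1\big(Q(t_*-s)x(s),Q(t_*-s)x(s)\big)\,ds .
\]
Since $Q(t_*-s)x(s)=Q(t_*)X(s)$, the function $X$ would solve \eqref{eq:X}.
\end{proof}

\section{Observation}

The criterion of Theorem \ref{th:main} depends neither on the type $\nu$ nor on the impulses. The order $\mu\in(0,1)$ enters only through \eqref{eq:O}. For instance, a modulus equal to $r(\log(1/r))^\beta$ near $0$ satisfies \eqref{eq:O} exactly when $\beta\le\mu$. Linear moduli always qualify. Hence the equicontinuity of the semigroup and the non-compactness estimates on the impulses can be removed from \cite[Theorem 3.2]{RS}.

It is remarked in \cite[Section 4]{RS} that the iteration also works for regular cones, that is, when order bounded monotone sequences converge. Indeed, for every admissible problem the iterates then converge pointwise, and by dominated convergence their limits are the extremal coupled quasi solutions. Theorem \ref{th:counter} shows that these limits need not enclose any solution. By contrast, if $g$ and $\phi_k$ do not depend on their last argument and $L=0$, the limits are themselves solutions. So in the setting of Theorem \ref{th:decreasing}, every continuous, order bounded, non-decreasing nonlinearity gives a solution, while a non-increasing one may give none.

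In the proof of Theorem \ref{th:counter}, the order serves only to bound $g$ and to make it mixed monotone. For a bounded $C_0$-semigroup on an arbitrary Banach space, one may replace $[-u,u]$ by the unit ball and keep only the diagonal map $f(x)=g(x,x)$. Thus, whenever the resolvent is not compact, there is a bounded continuous $f$ for which $D^{\mu,\nu}_{0+}x+Ax=f(x)$ has no local mild solution with zero initial value. For $A=0$, this extends Godunov's theorem to fractional equations in every infinite dimensional Banach space.

The modulus $\omega$ bounds the measure of non-compactness, as in \cite{RS}. No claim is made that the counterexamples are uniformly continuous, or that existence fails for every initial value.

\section{Example}

\begin{example}
Let $E=L^p(\mathbb R^d)$ with $1\le p<\infty$. Let $Q(t)x=\pi_t*x$, where $(\pi_t)$ is a continuous convolution semigroup of probability measures with Fourier transforms $e^{-t\Psi}$. Neither $Q(t)$ nor $R$ is compact. Nevertheless, \emph{for $0<\mu<1$, every admissible problem has a mild solution in $[y_0,z_0]$ if and only if}
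\[
|\Psi(\xi)|\to\infty\qquad\text{as }|\xi|\to\infty .
\]
\emph{For $\mu=1$, the corresponding condition is $\operatorname{Re}\Psi(\xi)\to\infty$.}

The operator $R$ is convolution with a probability measure whose transform is $(1+\Psi)^{-1}$. By Theorems \ref{th:main} and \ref{th:first}, it suffices to check that convolution with a probability measure $\varrho$ is order compact exactly when $\widehat\varrho$ vanishes at infinity.

Suppose that $\widehat\varrho$ vanishes at infinity. By truncation and scaling, it is enough to consider sequences with $|x_n|\le\mathbf 1_B$, where $B$ is a ball. A subsequence converges weakly in $L^2$ to some $x$, and then $\widehat x_n\to\widehat x$ boundedly and pointwise. Plancherel's theorem gives $\varrho*x_n\to\varrho*x$ in $L^2$. The convergence also holds in $L^p$, since $|\varrho*x_n|\le\varrho*\mathbf 1_B\in L^p$.

Conversely, suppose that the convolution is order compact. Let $|\xi_n|\to\infty$, and let $B$ be the ball of radius $r$ about $0$. The real and imaginary parts of $x_n(y)=e^{i\xi_n\cdot y}\mathbf 1_B(y)$ are order bounded and weakly null, so $\|\varrho*x_n\|_p\to0$. On the unit ball,
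\[
|\varrho*x_n|\ge|\widehat\varrho(\xi_n)|-\varrho(\{|y|\ge r-1\}).
\]
Letting $n\to\infty$ and then $r\to\infty$ gives $\widehat\varrho(\xi_n)\to0$.

In particular, no condition on the measure of non-compactness is needed for $A=(-\Delta)^s$ on $\mathbb R^d$, $0<s\le1$. For the transport operator $A=\partial/\partial y_1$, the same is true exactly when $d=1$ and $\mu<1$. For the nonlocal dispersal operator $Ax=x-\varrho*x$, the symbol is bounded, and \eqref{eq:O} is the exact requirement.
\end{example}

\begin{example}
Let $A=0$, so that $R=I$. Every admissible problem is solvable if and only if all order intervals of $E$ are compact. This holds in $c_0$ and in $\ell^p$, $1\le p<\infty$. It fails in $\ell^\infty$, $C[0,1]$ and $L^p(0,1)$.

For $1\le p<\infty$ and $0<\mu\le1$, Theorem \ref{th:decreasing} with $u=1$ gives a continuous non-increasing map $f:L^p(0,1)\to L^p(0,1)$, whose values are uniformly bounded functions, such that
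\[
D^{\mu,\nu}_{0+}x=f(x),\qquad I^{1-\lambda}x(0)=0,
\]
has no local mild solution. This includes the ordinary differential equation $x'=f(x)$, $x(0)=0$. The mixed monotone iteration for this problem converges, and the interval between its two limits contains no solution.
\end{example}

\end{document}
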